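# Can Any Stepsize Rule Rescue Local SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD can be worse than minibatch SGD on smooth convex problems with identically distributed data. The lower bounds that show this assume a single constant stepsize. We remove that assumption. (1) We give one convex instance on which a lower bound holds simultaneously for all real stepsizes, communication times and convex averaging weights, even if they are chosen after seeing every sample. This determines exactly when tuning can make local SGD competitive with minibatch SGD. (2) For stepsizes up to the classical stability threshold, we find the optimal rate of local SGD for both convex and strongly convex objectives. (3) For stepsizes that vary gradually within each round, we prove matching upper and lower bounds. These improve the strongly convex lower bound of Woodworth et al. by a factor of up to $K$, the number of local steps.

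## 1 Introduction

In local SGD, $M$ machines each take $K$ stochastic gradient steps and then average their iterates, and this is repeated for $R$ rounds. Minibatch SGD spends the same budget on $R$ steps with batch size $MK$. Woodworth et al. [1] compared the two methods. Their guarantee for local SGD contains a *drift term* of order $K^{-1/3}R^{-2/3}$, which does not shrink as machines are added. They proved a lower bound of order $K^{-2/3}R^{-2/3}$, and Glasgow, Yuan and Ma [2] raised it to match the guarantee.

Both lower bounds concern the last iterate under a constant stepsize. Yet stepsizes are routinely decayed, warmed up, clipped or adapted to the observed gradients. Communication need not be evenly spaced [3]. Even for plain gradient descent, occasional very long steps improve the convergence rate [4].

The restriction also matters mathematically, because the bounds of [1, 2] are false for general schedules. If all but one of the stepsizes in each round are zero, local SGD becomes minibatch SGD with batch size $M$. This method, called *thumb-twiddling SGD* in [1], has no drift, but it wastes all but a $1/K$ fraction of the samples.

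Is there a stepsize rule that avoids the drift without wasting the samples? We show that there is none, even among rules that know the objective and the future.

### Our contributions

In Section 3 we prove a **lower bound for every stepsize rule**. On convex objectives the stepsizes may be arbitrarily long, negative, different on each machine, and chosen in hindsight. Local SGD must still pay either the drift of the constant-stepsize method or the statistical error of thumb-twiddling. From this we obtain **the exact regime in which local SGD cannot be tuned to match minibatch SGD**, and the size of the gap.

In Section 4 we find the **optimal rate over all stepsizes of magnitude at most $2/H$**, where $H$ is the smoothness constant. A schedule fixed in advance attains it.

In Section 5 we treat gradually varying stepsizes and **close the strongly convex gap** between the upper and lower bounds of [1].

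## 2 Preliminaries

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$, starting from the origin. As in [1], $\mathcal F(H,\lambda,B,\sigma^2)$ is the set of pairs $(f,\mathcal D)$, in any finite dimension, such that:

- $F$ is $H$-smooth and $\lambda$-strongly convex, with a minimizer satisfying $\|x^*\|\le B$;
- $\nabla f(x;z)$ is unbiased for $\nabla F(x)$, with variance at most $\sigma^2$ at every $x$.

Throughout, $H,B,\sigma>0$ and $0\le\lambda\le H/16$, which is the range of the lower bound in [1]. We write $F^*=F(x^*)$ and $N=MKR$. The symbols $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

The following definition covers the ways of tuning local SGD that we allow.

**Definition 1 (Runs).** Let $z_1,\dots,z_N$ be i.i.d. samples from $\mathcal D$. A *run* has $R$ rounds, of lengths $K_1,\dots,K_R$ with $\sum_rK_r\le KR$. In round $r$, machine $m$ starts at a point $x^m_{r,0}$ in the convex hull of the origin and all iterates of earlier rounds. It then computes
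$$x^m_{r,j+1}=x^m_{r,j}-\eta^m_{r,j}\nabla f(x^m_{r,j};z^m_{r,j}),\qquad 0\le j<K_r .$$
Each of the $N$ samples is used at most once. The stepsizes are real numbers with $0\le\lambda\eta^m_{r,j}\le1$. The output $\hat x$ is any point in the convex hull of the origin and all iterates.

For $\lambda=0$ the stepsizes are unrestricted. For $\lambda>0$ they range over $[0,1/\lambda]$. The definition does not limit the information used to make any choice. It therefore includes scalar adaptive stepsizes, norm clipping, line searches, adaptive synchronization, partial participation and weighted averaging. It excludes extrapolation by the server. That exclusion is necessary, since a large server stepsize can reproduce minibatch SGD [5].

Our rates are built from a statistical term, an initialization term and a drift term:
$$S(j)=\min\Big\{HB^2,\ \frac{\sigma B}{\sqrt j},\ \frac{\sigma^2}{\lambda j}\Big\},\qquad I_a(j)=\frac{HB^2}{j}\,e^{-a\lambda j/H},$$
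$$D=\min\Big\{S(KR),\ \frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}},\ \frac{H\sigma^2}{\lambda^2KR^2}\Big\}.$$
Entries with $\lambda$ in the denominator are $+\infty$ when $\lambda=0$.

**Table 1.** Convex rates for $H=B=\sigma=1$, where $D=\min\{(KR)^{-1/2},K^{-1/3}R^{-2/3}\}$. Add $(MKR)^{-1/2}$ to every row.

| Result | Scope | Rate |
|---|---|---|
| Minibatch SGD guarantee | constant stepsize | $R^{-1}$ |
| Upper bound [1] | constant stepsize | $D$ |
| Lower bound [1] | constant stepsize, $K\ge2$ | $(KR)^{-2/3}$ |
| Lower bound [2] | constant stepsize, $K\ge2$ | $D$ |
| Lower bound [6] | all algorithms, $M\ge2$ | $(KR)^{-2}+\min\{(R\log M)^{-2},(KR)^{-1/2}\}$ |
| **Theorem 1** (lower) | all real stepsizes, in hindsight | $\min\{D,(MR)^{-1/2}\}$ |
| **Theorem 2** (lower and upper) | all stepsizes in $[-2,2]$, in hindsight | $\min\{D,R^{-1}+(MR)^{-1/2}\}$ |

**Existing lower bounds.** The constructions of [1, 2] use an asymmetric piecewise quadratic, on which SGD with a fixed stepsize develops a bias. Patel et al. [7] extend this line to second-order heterogeneity, again with a constant stepsize, and list the bounds of [1, 2] as the known rate for identical data. The lower bound of Karimireddy et al. [5] allows round-dependent stepsizes but relies on heterogeneous data. The min-max bound of Woodworth, Bullins, Shamir and Srebro [6] covers adaptive methods. However, it also applies to minibatch SGD, so it cannot separate the two algorithms. We know of no earlier separation for identical data that covers arbitrary schedules.

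## 3 Bad News: No Stepsize Rule Removes the Drift for Free

**Theorem 1.** *For all $M,K,R\ge1$ there is an instance in $\mathcal F(H,\lambda,B,\sigma^2)$ with the following property. With probability at least $1/2$ over the samples, every run satisfies*
$$F(\hat x)-F^*\ \ge\ c\Big(S(MKR)+\min\{D,\ S(MR)\}\Big).$$
*The instance has dimension $2N^2+1$ and the form $f(x;z)=F(x)+\langle z,x\rangle$ with $\|z\|=\sigma$.*

Both the instance and the event are fixed before the run is chosen. In particular, every rule for producing a run obeys the same bound in expectation, with $c$ halved. For $\lambda=0$, the second term is
$$\min\Big\{\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}},\ \frac{\sigma B}{\sqrt{KR}},\ \frac{\sigma B}{\sqrt{MR}},\ HB^2\Big\}.$$

The proof is in Appendices A and B. The objective is a smoothed version of
$$\max\{\gamma\|u-be_0\|,\ G\|y\|\},\qquad \gamma\ll G\ll\sigma/\sqrt K .$$
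The task is to move $u$ from $0$ to $be_0$. Noise pushes $y$ away from zero, and once the second term dominates, the gradient in $u$ vanishes. Since $G\ll\sigma/\sqrt K$, a machine cannot undo this within a round.

Consider the last step of a round at which a given machine still sees the gradient in $u$. The preceding steps must have small total length, which gives the term $D$. That last step may be long, but there are only $O(MR)$ such steps, and each carries its own noise. We use those noise vectors to build a hyperplane separating all iterates from the minimizer, which gives the term $S(MR)$.

Several ingredients have precedents. Noise in fresh orthogonal directions is used in the SGD lower bounds of Drori and Shamir [8] and of Grimmer and Shen [9]. Hiding a direction inside a maximum is classical in parallel lower bounds [10], and the smoothing is Nesterov's [11]. Bounded gradients are used to limit progress within a round in [6]. What is new here is that the algorithm's own noise hides the useful gradient, and that one hyperplane controls an entire run.

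**Comparison with minibatch SGD.** For $\lambda=0$, minibatch SGD guarantees error of order $\epsilon_{\rm MB}=HB^2/R+\sigma B/\sqrt{MKR}$ [12]. Let $\epsilon^*$ be the infimum, over all rules for producing a run, of the worst-case expected error.

**Corollary 1.** *For $\lambda=0$ and all $M,K,R$,*
$$\epsilon^*+\epsilon_{\rm MB}\ \asymp\ \min\{D,S(MR)\}+\epsilon_{\rm MB}.$$
*In particular, for $H=B=\sigma=1$,*
$$1+\frac{\epsilon^*}{\epsilon_{\rm MB}}\ \asymp\ 1+\min\Big\{K^{1/2},\ \Big(\frac RK\Big)^{1/3},\ \Big(\frac RM\Big)^{1/2},\ \Big(\frac{M^3K}{R}\Big)^{1/6}\Big\}.$$

In this scaling, perfectly tuned local SGD falls behind the minibatch guarantee by an unbounded factor exactly when
$$K\gg1\qquad\text{and}\qquad\max\{K,M\}\ll R\ll M^3K .$$
For example, if $M=K=n$ and $R=n^2$, minibatch SGD has error $O(n^{-2})$, while $\epsilon^*\asymp n^{-5/3}$.

**The cost in communication.** Let $T=KR$. Suppose a rule attains *linear speedup*, meaning worst-case error at most $C_0S(MT)$, and that $M$ and $K$ exceed a sufficiently large constant depending on $C_0$. Theorem 1 then has the following consequences, with constants depending on $C_0$.

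- If $\lambda=0$ and $\sigma B/\sqrt T\le HB^2$, then $R=\Omega\big((HB/\sigma)M^{3/2}T^{1/2}\big)$.
- If $\lambda>0$ and $\sigma^2/(\lambda T)\le\lambda B^2$, then $R=\Omega(MH/\lambda)$.

Indeed, $S(T)$ and $S(MR)$ are too large in both cases, so one of the last two entries of $D$ must be $O(S(MT))$. Spiridonoff, Olshevsky and Paschalidis [3] showed that, for a fixed condition number, $O(M)$ unevenly spaced rounds suffice. They gave experimental evidence that this is nearly necessary. The second bound proves necessity in the worst case, for every spacing.

## 4 Good News: Simple Schedules Are Optimal Among Stable Ones

Call a run *stable* if all its stepsizes satisfy $|\eta|\le2/H$. By a *fixed schedule* we mean ordinary local SGD, with uniform averaging every $K$ steps, whose stepsizes are shared by all machines. Its stepsizes and output weights depend only on $H,\lambda,B,\sigma,M,K,R$.

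**Theorem 2.** *For $M,K,R\ge1$, define*
$$E_a=I_a(KR)+S(MKR)+\min\{D,S(MR)\}+\min\Big\{D,\frac{HB^2}{R}\Big\}e^{-a\lambda R/H}.$$

1. *There is an instance of the form in Theorem 1 on which, with probability at least $1/2$, every stable run has error at least $cE_{32}$.*
2. *Some stable fixed schedule has expected error at most $CE_{1/48}$ on all of $\mathcal F(H,\lambda,B,\sigma^2)$.*

The two bounds match up to universal constants, including one in the exponent when $\lambda>0$. For $\lambda=0$ the optimal rate is
$$\Theta\Big(\frac{HB^2}{KR}+S(MKR)+\min\Big\{D,\ \frac{HB^2}{R}+S(MR)\Big\}\Big).$$
Thus the better of constant-stepsize local SGD and thumb-twiddling is as good as any stable run chosen in hindsight. If $M\le\sigma^2R/(H^2B^2)$, this rate agrees with Theorem 1, so arbitrarily long steps do not help either.

With strong convexity, a third schedule is useful. It runs ordinary local SGD for half of the rounds and then switches to thumb-twiddling, which contracts the accumulated drift geometrically. Appendix C proves the upper bounds by standard methods.

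## 5 More Bad News: Gradual Schedules Pay the Full Drift

Thumb-twiddling changes the stepsize abruptly inside a round, which common schedules do not. Call a run *gradual* if:

- every round has length $K\ge2$, and all stepsizes lie in $[0,2/H]$;
- consecutive stepsizes of a machine within a round satisfy $\eta_j/2\le\eta_{j+1}\le2\eta_j$;
- every round after the first starts from convex combinations of the previous round's final iterates.

Stepsizes may still change arbitrarily between rounds and between machines.

**Theorem 3.** *For $K\ge2$ and $M,R\ge1$, define $E'_a=I_a(KR)+S(MKR)+D$.*

1. *There is an instance of the form in Theorem 1 on which, with probability at least $1/2$, every gradual run has error at least $cE'_{32}$.*
2. *Some gradual fixed schedule has expected error at most $CE'_{1/48}$ on all of $\mathcal F(H,\lambda,B,\sigma^2)$.*

For strongly convex objectives, the drift terms in the lower and upper bounds of [1] are, respectively,
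$$\frac{H\sigma^2}{\lambda^2K^2R^2}\qquad\text{and}\qquad\frac{H\sigma^2\log(9+\lambda KR/H)}{\lambda^2KR^2}.$$
The first is for constant stepsizes and the second for decaying ones. Theorem 3 covers both kinds of schedule. It shows that the correct term is $H\sigma^2/(\lambda^2KR^2)$, subject to the caps in the definition of $D$.

Constant stepsizes outside $[0,2/H]$ can be included for the last iterate, as in [1]. Append a noiseless coordinate $t$ with objective $\frac H2(t-B/2)^2$, whose error then never falls below $HB^2/8$. For $\lambda=0$ this recovers the rate of [2], in a higher dimension.

## 6 Future work

One convex regime remains open. With unbounded stepsizes and very many machines, Theorem 1 need not be tight. There local SGD already matches the minibatch guarantee, and finding its exact rate involves acceleration by long steps [4].

Our instance is high-dimensional, whereas those of [1, 2] have constant dimension. It would be interesting to know how much dimension is needed against rules that cannot see the future. We also leave open stepsizes outside $[0,1/\lambda]$ under strong convexity. Momentum and coordinatewise preconditioning fall outside Definition 1.

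## A The Hard Instance

Fix integers $n,k\ge1$ and a target error $\epsilon>0$. Put $\nu=\max\{\lambda,\epsilon/B^2\}$ and assume $\nu\le H/16$. With $\delta=1/400$, set
$$b=\delta\sqrt{\epsilon/\nu},\qquad\mu=\delta\nu,\qquad\gamma=\mu b=\delta^2\sqrt{\epsilon\nu},$$
$$h=\min\{\sqrt{\epsilon H},\ \sigma/\sqrt k\},\qquad G=\delta^{3/2}h .$$
Then $b\le\delta B$ and $G^2\le\delta^3\epsilon H=H\gamma b$.

Let $d=N^2$. Write $x=(u,y)\in\mathbb R^{d+1}\times\mathbb R^d$, where $u$ has coordinates $0,\dots,d$ and $y$ has coordinates $1,\dots,d$. Throughout, $v=u-be_0$. Define
$$\Phi(v,y)=\max_{\|p\|/\gamma+\|q\|/G\le1}\Big\{\langle p,v\rangle+\langle q,y\rangle-\frac{\|p\|^2}{2\mu}-\frac{\|q\|^2}{H}\Big\},$$
$$F(x)=\Phi(v,y)+\frac\lambda2\|x\|^2,\qquad f(x;z)=F(x)+\langle z,x\rangle .$$
The noise is $z=(z^u,z^y)=\frac{s\sigma}{\sqrt2}(e_J,e_J)$, where $s\in\{\pm1\}$ and $J\in\{1,\dots,d\}$ are independent and uniform.

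**Lemma 1.** *Let $\rho=\mu b/(\lambda+\mu)$ and $u^*=\rho e_0$.*

*(a) The instance belongs to $\mathcal F(H,\lambda,B,\sigma^2)$, the point $(u^*,0)$ is a minimizer, and*
$$F(u,y)-F^*\ge\frac{\lambda+\mu}{2}\min\{\|u-u^*\|,\rho\}^2 .$$

*(b) The gradient $\nabla\Phi(v,y)=(p,q)$ satisfies $\|p\|/\gamma+\|q\|/G\le1$. The vector $q$ is a nonnegative multiple of $y$. Moreover $p=\alpha\mu v$, where $0\le\alpha\le1$ and $\alpha\|v\|\le b$. We take $\alpha=0$ when $p=0$.*

*(c) If $\alpha>0$, then $\|y\|\le(\gamma/G)(\|v\|+2b)$.*

*Proof.* Since $\mu\le H/2$, the function $\Phi$ is the conjugate of a closed $(2/H)$-strongly convex function. Hence $\Phi$ is convex and $(H/2)$-smooth, and its gradient is the unique maximizer $(p,q)$.

(b) For fixed norms $\|p\|$ and $\|q\|$, the maximand is largest when $p$ points along $v$ and $q$ points along $y$. If $y=0$, then $q=0$. Also $\|p\|\le\mu\|v\|$, since otherwise shrinking $p$ increases the maximand. Together with $\|p\|\le\gamma=\mu b$, this gives the claims.

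(c) We may assume $y\ne0$. Since $p\neq0$, for small $t>0$ we can decrease $\|p\|$ by $\gamma t$ and increase $\|q\|$ by $Gt$ while staying feasible. Optimality at $t=0$ gives
$$G\big(\|y\|-2\|q\|/H\big)\le\gamma\big(\|v\|-\|p\|/\mu\big).$$
Hence $G\|y\|\le\gamma\|v\|+2G^2/H\le\gamma(\|v\|+2b)$.

(a) The function $F$ is $\lambda$-strongly convex and $(H/2+\lambda)$-smooth. The noise is centered and has norm $\sigma$. Restricting the maximum to $q=0$ shows that $F(u,y)\ge F(u,0)$.

If $\|v\|\le b$, then $\Phi(v,0)=\mu\|v\|^2/2$. This region contains the ball $\|u-u^*\|\le\rho$, because $\|u^*-be_0\|=b-\rho$. On that ball,
$$F(u,0)=F(u^*,0)+\tfrac{\lambda+\mu}{2}\|u-u^*\|^2 .$$
By convexity, $(u^*,0)$ is a global minimizer and the stated bound also holds outside the ball. Finally, $\|u^*\|\le b\le B$. ∎

Let $\mathcal E$ be the event that the $N$ samples have distinct indices $J$. By a union bound, $\mathbb P(\mathcal E)\ge1-N^2/(2d)=1/2$. The rest of the lower bound argument is deterministic on $\mathcal E$.

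Order the steps of a run by round, then by machine, then by time. By Lemma 1(b) and induction, the point at which a step is taken is supported on coordinate $0$ and the indices of previously used samples. So, whatever the stepsizes and averaging weights, on $\mathcal E$ every step satisfies
$$z^u\perp v,\ p,\ e_0\qquad\text{and}\qquad z^y\perp y,\ q .\tag{1}$$

## B Proofs of the Lower Bounds

An *$(n,k)$-run* is defined as in Definition 1, except that it has at most $n$ rounds, each of length at most $k$. A machine may begin a round at its own last iterate, so rounds can be subdivided. Since $\sum_r\lceil K_r/K\rceil\le2R$, **every run is both a $(2R,K)$-run and a $(KR,1)$-run.**

A *segment* is the sequence of steps taken by one machine in one round. A step is *visible* if $\alpha>0$ at the point where it is taken. The last visible step of a segment, if there is one, is its *pivot*. The *cost* of a step is
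$$\xi=|\eta|\,\alpha\,(\lambda+\mu).$$
We will use the conditions
$$\epsilon\nu\le\frac{\sigma^2}{kn},\qquad\epsilon\nu^2\le\frac{H\sigma^2}{kn^2}.\tag{2}$$

We first show that the steps before a pivot have small total cost.

**Lemma 2.** *Assume $\mathcal E$ and (2). Consider a segment of an $(n,k)$-run, with steps indexed from $0$ and with pivot $j_*$. Then $\lambda\eta_j<1$ for all $j<j_*$, and*
$$\sum_{j<j_*}\frac{\xi_j}{1-\lambda\eta_j}\le\frac1{100n}.$$
*If moreover $j_*\ge1$ and $|\eta_{j_*}|\le2|\eta_{j_*-1}|$, then $\xi_{j_*}\le4/(100n)$.*

*Proof.* Put $\omega=3\gamma/G$. By (2) and $\nu\le H$, we have $\sqrt{\epsilon\nu}\le h$. Consequently
$$\omega=\frac{3\sqrt{\delta\epsilon\nu}}{h}\le\frac3{20},\qquad G+2\lambda b\le3\delta h\le\frac{\sigma}{4\sqrt k}.\tag{3}$$
Using (2) again,
$$\frac{16\nu b\omega\sqrt k}{\sigma}=48\delta^{3/2}\max\Big\{\sqrt{\frac{\epsilon\nu^2k}{H\sigma^2}},\ \frac{\epsilon\nu k}{\sigma^2}\Big\}\le\frac1{100n}.\tag{4}$$

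Append a constant coordinate to the shifted iterate, and define
$$w_j=(v_j,y_j,b),\qquad W_j=\|w_j\|,\qquad Y_j=\|y_j\|^2/W_j^2 .$$
At a visible step, Lemma 1(c) gives $Y_j\le\omega^2$, and so $\|v_j\|^2+b^2\ge W_j^2/2$. Lemma 1(b) gives $\alpha_j^2(\|v_j\|^2+b^2)\le2b^2$, hence $\alpha_j\le2b/W_j$. Since $\lambda+\mu\le2\nu$, every step, visible or not, satisfies
$$\xi_j\le4\nu b|\eta_j|/W_j .\tag{5}$$

*One step.* The update can be written as
$$w_{j+1}=(1-\lambda\eta_j)w_j-\eta_jg_j-\eta_j(z_j,0),\qquad g_j=(p_j+\lambda be_0,\ q_j,\ -\lambda b),$$
where $z_j$ is the sample used at this step. Since $\gamma\le G$, (3) gives $\|g_j\|\le G+2\lambda b\le\sigma/(4\sqrt k)$.

Set $P_j=(1-\lambda\eta_j)W_j\ge0$ and $Z_j=|\eta_j|\sigma$. These are not both zero. By the orthogonality (1),
$$\|y_{j+1}\|^2\ge\Big(P_j\sqrt{Y_j}-\frac{Z_j}{4\sqrt k}\Big)_+^2+\frac{Z_j^2}2,$$
$$\Big(P_j-\frac{Z_j}{4\sqrt k}\Big)_+^2\le W_{j+1}^2\le\Big(P_j+\frac{Z_j}{4\sqrt k}\Big)^2+Z_j^2 .\tag{6}$$
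For $a,a'\ge0$ and $0<t\le1$, we have
$$(a-a')_+^2\ge(1-t)a^2-a'^2/t,\qquad(a+a')^2\le(1+t)a^2+(1+1/t)a'^2 .$$
Applying these with $t=1/(4k)$ yields
$$\|y_{j+1}\|^2\ge(1-t)\big(P_j^2Y_j+Z_j^2/4\big),\qquad W_{j+1}^2\le(1+t)\big(P_j^2+2Z_j^2\big).$$
Let $\pi_j=P_j^2/(P_j^2+2Z_j^2)$. Dividing the two bounds gives
$$Y_{j+1}\ge\Big(1-\frac1{2k}\Big)\Big(\pi_jY_j+\frac{1-\pi_j}{8}\Big).$$

*The whole segment.* Since $Y_0\ge0$, induction gives, for $j\le k$,
$$Y_j\ge\Big(1-\frac1{2k}\Big)^j\,\frac{1-\prod_{i<j}\pi_i}{8}\ge\frac{1-\prod_{i<j}\pi_i}{16}.$$
The pivot is visible, so $\prod_{j<j_*}\pi_j\ge1-16\omega^2\ge1/2$. In particular $P_j>0$, that is, $\lambda\eta_j<1$, for all $j<j_*$. With $\theta_j=Z_j/P_j$,
$$1+2\sum_{j<j_*}\theta_j^2\le\prod_{j<j_*}\pi_j^{-1}\le\frac1{1-16\omega^2}\le1+32\omega^2 .$$
Thus $\sum_{j<j_*}\theta_j^2\le16\omega^2$, and $\sum_{j<j_*}\theta_j\le4\omega\sqrt k$ by Cauchy–Schwarz. By (5), $\xi_j/(1-\lambda\eta_j)\le4\nu b\theta_j/\sigma$. Summing and using (4) proves the first bound.

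For the second bound, let $j=j_*-1$. Since $\theta_j\le4\omega\le1$, (6) gives $W_{j_*}\ge P_j/2$. By (5) and (4),
$$\xi_{j_*}\le\frac{16\nu b\theta_j}{\sigma}\le\frac{64\nu b\omega}{\sigma}\le\frac4{100n}.\qquad∎$$

Next we track an affine function of the iterates. For a vector $\ell\in\mathbb R^{d+1}$ with $\langle\ell,e_0\rangle=1$, define
$$\psi(x)=\langle\ell,u^*-u\rangle .$$
Then $\psi(0)=\rho$, and $\psi$ vanishes at the minimizer.

**Lemma 3.** *A step from $x$ to $x'$ satisfies*
$$\psi(x')=(1-\lambda\eta)\psi(x)+\lambda\eta\rho+\eta\langle\ell,p+z^u\rangle .\tag{7}$$
*Moreover, for $\beta\in[0,1]$:*

*(a) If $\psi(x)\ge\beta\rho$, $\langle\ell,z^u\rangle=0$ and $\eta(\lambda+\alpha\mu)\le1$, then $\psi(x')\ge(1-\xi)\beta\rho$.*

*(b) If $\psi(x)\ge\beta\rho$ and $\|\ell\|^2\le2$, then $F(x)-F^*\ge\delta^4\beta^2\epsilon/8$.*

*Proof.* Equation (7) follows from $u'=u-\eta(\lambda u+p+z^u)$ and $\langle\ell,u\rangle=\rho-\psi(x)$.

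(a) Since $\mu(b-\rho)=\lambda\rho$, we have $\langle\ell,p\rangle=\alpha\mu(\rho-\psi(x)-b)=-\alpha\mu\psi(x)-\alpha\lambda\rho$. Substituting into (7),
$$\psi(x')=\big(1-\eta(\lambda+\alpha\mu)\big)\psi(x)+(1-\alpha)\lambda\eta\,\rho .$$
The coefficients of $\psi(x)$ and $\rho$ are nonnegative, and both quantities are at least $\beta\rho$. The coefficients sum to $1-\eta\alpha(\lambda+\mu)\ge1-\xi$.

(b) We have $\|u-u^*\|\ge\beta\rho/\sqrt2$. By Lemma 1(a), the error is at least
$$\frac{(\lambda+\mu)\beta^2\rho^2}{4}=\frac{\beta^2\gamma^2}{4(\lambda+\mu)}\ge\frac{\delta^4\beta^2\epsilon}{8}.\qquad∎$$

**Lemma 4.** *Assume $\mathcal E$, and assume that either $k=1$ or (2) holds.*

*(i) If $\epsilon\nu\le\sigma^2/(Mn)$, every $(n,k)$-run has error at least $c\epsilon$.*

*(ii) Every stable $(n,k)$-run has error at least $c\epsilon\,e^{-16\nu n/H}$.*

*(iii) If $\lambda=\nu$ and $(n,k)=(R,K)$ with $K\ge2$, every gradual run has error at least $c\epsilon$.*

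*Proof.* Fix a run. We first check that in each segment the non-pivot steps have total cost at most $1/(100n)$, and that each satisfies $\eta(\lambda+\alpha\mu)\le1$.

- A step that is not visible has cost zero and satisfies $\lambda\eta\le1$.
- A visible non-pivot step precedes the pivot. This forces $k\ge2$, so Lemma 2 applies. It bounds the total cost and gives $\eta\alpha\mu\le\xi\le1-\lambda\eta$.

Since $\psi$ is affine, a lower bound on $\psi$ at the origin and at the iterates passes to their convex combinations. This covers starting points and the output.

(i) The run has at most $Mn$ pivots. For a pivot $i$, let $\eta_i$ be its stepsize and let $(s_i,J_i)$ describe its sample. Choose
$$\ell=e_0+\frac{2\gamma}{\sigma}\sum_{\text{pivots }i}\operatorname{sign}(\eta_i)\,s_i\,e_{J_i}.$$
This vector depends on the whole run, but it is used only in the analysis. The indices are distinct, so
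$$\|\ell\|^2\le1+4Mn\gamma^2/\sigma^2\le1+4\delta^4\le2 .$$

At a non-pivot step, $\langle\ell,z^u\rangle=0$, so Lemma 3(a) applies. At a pivot, $\eta\langle\ell,z^u\rangle=\sqrt2\gamma|\eta|$, while $|\eta\langle\ell,p\rangle|\le\sqrt2\gamma|\eta|$. Then (7) gives $\psi(x')\ge(1-\lambda\eta)\psi(x)+\lambda\eta\rho$. Hence a pivot, however long, preserves any bound $\psi\ge\beta\rho$ with $\beta\le1$.

A segment starting with $\psi\ge\beta\rho$ therefore keeps $\psi\ge(1-\frac1{100n})\beta\rho$ throughout. By induction over rounds, all iterates and the output satisfy $\psi\ge(1-\frac1{100n})^n\rho\ge\rho/2$. Apply Lemma 3(b).

(ii) Take $\ell=e_0$. Every step has $|\eta|(\lambda+\mu)\le4\nu/H\le1/4$, so Lemma 3(a) applies to all steps. At a pivot, $1-\xi\ge1-4\nu/H\ge e^{-8\nu/H}$. The same induction gives $\psi(\hat x)\ge\frac12e^{-8\nu n/H}\rho$. Apply Lemma 3(b).

(iii) Take $\ell=e_0$ again, so that Lemma 3(a) applies to all steps. Suppose a segment starts with $\psi\ge\beta\rho$, where $0\le\beta\le1/5$. We claim that all its iterates have $\psi\ge\frac34\beta\rho$, and that its final iterate has $\psi\ge(1-\frac1{20n})\beta\rho$.

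If there is no pivot, all costs are zero. If $j_*\ge1$, the two bounds of Lemma 2 show that the total cost is at most $1/(20n)$. In either case the claim follows.

Now suppose $j_*=0$. Since $\mu\le\nu=\lambda$, we have $\xi_0\le2\lambda\eta_0\le\min\{1/4,\ 4\lambda\eta_1\}$. In particular $\psi(x_1)\ge\frac34\beta\rho$. Step $1$ is not visible, so (7) gives
$$\psi(x_2)\ge(1-\lambda\eta_1)(1-4\lambda\eta_1)\beta\rho+\lambda\eta_1\rho\ge\beta\rho+\lambda\eta_1(1-5\beta)\rho\ge\beta\rho .$$
All later steps have cost zero. This proves the claim.

A gradual run starts each later round from convex combinations of final iterates. Beginning the induction at $\beta=1/5$, all iterates satisfy $\psi\ge\frac34\cdot\frac{19}{20}\cdot\frac15\rho\ge\rho/8$. Apply Lemma 3(b). ∎

**Proof of Theorem 1 and of the lower bounds in Theorems 2 and 3.** We have $\epsilon\nu=\max\{\epsilon\lambda,\epsilon^2/B^2\}$ and $\epsilon\nu^2=\max\{\epsilon\lambda^2,\epsilon^3/B^4\}$. Therefore:

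- If $\epsilon\le S(j)/16$, then $\epsilon\nu\le\sigma^2/(16j)$.
- If $\epsilon\le D/16$, then $\epsilon\nu\le\sigma^2/(16KR)$ and $\epsilon\nu^2\le H\sigma^2/(16KR^2)$. So (2) holds for $k=K$ and $n\le2R$.

Apply Lemma 4 with the choices below. Every row has $\epsilon\le HB^2/16$, so $\nu\le H/16$ as required.

| Runs | Part | $(n,k)$ | $16\epsilon$ | Lower bound, up to a constant |
|---|---|---|---|---|
| all | (i) | $(KR,1)$ | $S(MKR)$ | $S(MKR)$ |
| all | (i) | $(2R,K)$ | $\min\{D,S(MR)\}$ | $\min\{D,S(MR)\}$ |
| stable | (ii) | $(KR,1)$ | $HB^2/(KR)$ | $I_{32}(KR)$ |
| stable | (ii) | $(2R,K)$ | $\min\{D,HB^2/R\}$ | $\min\{D,HB^2/R\}\,e^{-32\lambda R/H}$ |
| gradual | (iii) | $(R,K)$ | $D$ | $D$ |

In the third and fourth rows we used $\nu n/H\le\lambda n/H+1/8$.

In the fifth row, we build the instance with $\lambda$ replaced by $\nu$. This changes neither $\nu$ nor condition (2). The instance is still in $\mathcal F(H,\lambda,B,\sigma^2)$, and gradual runs satisfy $0\le\nu\eta\le1$.

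Each claimed lower bound is a sum of at most four terms from the table, and gradual runs are stable. Choose the instance belonging to the largest term. This choice depends only on the problem parameters. ∎

## C Proofs of the Upper Bounds

This appendix follows the analyses of [1, 13] and uses a schedule of the type in [14]. Consider ordinary local SGD with $T=KR$ steps and deterministic stepsizes $0<\eta_t\le1/(4H)$. All machines start at a common point $x_0$, independent of the samples to be used. Let $\bar x_t$ be the average iterate, and set
$$\Delta_t=\mathbb EF(\bar x_t)-F^*,\qquad V_t=\frac1M\sum_m\mathbb E\|x_t^m-\bar x_t\|^2 .$$
We use Lemmas 1 and 3 of [1], which under these assumptions state that
$$\mathbb E\|\bar x_{t+1}-x^*\|^2\le(1-\lambda\eta_t)\,\mathbb E\|\bar x_t-x^*\|^2-\frac{\eta_t}2\Delta_t+\frac{\eta_t^2\sigma^2}{M}+2H\eta_tV_t,\tag{8}$$
$$\|x-\eta_t\nabla F(x)-x'+\eta_t\nabla F(x')\|^2\le(1-\lambda\eta_t)\|x-x'\|^2\quad\text{for all }x,x'.\tag{9}$$

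**Lemma 5.** *Suppose $\eta_{t+1}^2\ge(1-\lambda\eta_t)\eta_t^2$ for all $t$. Let $(A,Q)$ be either $(\sigma^2/M,\ 4H(K-1)\sigma^2)$ or $(\sigma^2,0)$. There are numbers $r_t\ge\mathbb E\|\bar x_t-x^*\|^2$, with equality at $t=0$, such that*
$$r_{t+1}\le(1-\lambda\eta_t)r_t-\frac{\eta_t}2\Delta_t+A\eta_t^2+Q\eta_t^3 .\tag{10}$$

*Proof.* Write $V_t=\frac1{2M^2}\sum_{m,m'}\mathbb E\|x^m_t-x^{m'}_t\|^2$. By (9) and independence of the samples, $V_{t+1}\le(1-\lambda\eta_t)V_t+\eta_t^2\sigma^2$. Hence $V_{t+1}/\eta_{t+1}^2\le V_t/\eta_t^2+2\sigma^2$. Since $V_t$ vanishes every $K$ steps, $V_t\le2(K-1)\sigma^2\eta_t^2$. Substituting in (8) handles the first pair.

For the second pair, take $r_t=\frac1M\sum_m\mathbb E\|x_t^m-x^*\|^2$. Apply (8) with $M=1$ to each machine's step and average over machines. By convexity, the mean of the machines' errors is at least $\Delta_t$, and communication cannot increase $r_{t+1}$. ∎

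**Lemma 6.** *Let $\iota=1$ if $K\ge2$, and $\iota=0$ if $K=1$. Each bound below is attained by a fixed schedule with stepsizes at most $1/(4H)$, which is gradual when $K\ge2$.*

*(a) Starting from the origin,*
$$\mathbb EF(\hat x)-F^*\lesssim\frac{HB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\iota\min\Big\{\frac{\sigma B}{\sqrt T},\ \Big(\frac{H\sigma^2B^4}{KR^2}\Big)^{1/3}\Big\}.$$

*(b) If $\lambda>0$ and $T\ge\kappa:=H/\lambda$, then*
$$\mathbb EF(\hat x)-F^*+\lambda\,\mathbb E\|\bar x_T-x^*\|^2\lesssim\lambda r_0e^{-T/(8\kappa)}+\frac{\sigma^2}{\lambda MT}+\iota\min\Big\{\frac{\sigma^2}{\lambda T},\ \frac{H\sigma^2}{\lambda^2KR^2}\Big\}.$$

*Proof.* (a) Use a constant stepsize $\eta$ and output the mean of $\bar x_0,\dots,\bar x_{T-1}$. Summing (10) bounds the error by $2B^2/(\eta T)+2A\eta+2Q\eta^2$. Take
$$\eta=\min\Big\{\frac1{4H},\ \frac{B}{\sqrt{AT}},\ \Big(\frac{B^2}{QT}\Big)^{1/3}\Big\},$$
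omitting the last entry if $Q=0$. The error is then $\lesssim HB^2/T+B\sqrt{A/T}+(QB^4/T^2)^{1/3}$. Choose the better pair $(A,Q)$.

(b) Let $t_0=\lfloor T/2\rfloor$, $\tau_t=16\kappa+(t-t_0)_+$ and $\eta_t=4/(\lambda\tau_t)$. Then $1\ge\eta_{t+1}^2/\eta_t^2\ge1-2/\tau_t\ge1-\lambda\eta_t$. So Lemma 5 applies, and consecutive stepsizes are within a factor of two. Unrolling (10) up to $t_0$ gives
$$r_{t_0}\le e^{-t_0/(4\kappa)}r_0+\frac{4A}{\lambda^2\tau_0}+\frac{16Q}{\lambda^3\tau_0^2}.$$
For $t\ge t_0$, multiply (10) by $\tau_t^4$ and use $\tau_t^4(1-4/\tau_t)\le(\tau_t-1)^4$. The resulting sum telescopes. With $\bar\tau=\tau_{T-1}\ge T-t_0$, we obtain
$$\bar\tau^4r_T+\frac2\lambda\sum_{t=t_0}^{T-1}\tau_t^3\Delta_t\le\tau_0^4r_{t_0}+\frac{16A\bar\tau^3}{\lambda^2}+\frac{64Q\bar\tau^2}{\lambda^3}.$$
Here $\tau_0\le\bar\tau$, $T/2\le\bar\tau\le17T$, and $\sum_{t=t_0}^{T-1}\tau_t^3\ge(T/2)^4/4$. Output the average of $\bar x_{t_0},\dots,\bar x_{T-1}$ with weights proportional to $\tau_t^3$. Then
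$$\mathbb EF(\hat x)-F^*+\lambda r_T\lesssim\lambda r_0e^{-T/(8\kappa)}+\frac{A}{\lambda T}+\frac{Q}{\lambda^2T^2}.$$
Choose the better pair $(A,Q)$. ∎

**Proof of the upper bound in Theorem 3.** We show, for every $K\ge1$, that one can attain error $\lesssim U$, where
$$U=I_{1/16}(T)+S(MT)+\iota D .\tag{11}$$
For $K\ge2$ this is at most $E'_{1/48}$.

If $U\ge HB^2$, output the origin. Otherwise the cap $HB^2$ is inactive in the terms of (11). For $\lambda=0$, Lemma 6(a) then finishes the proof.

For $\lambda>0$, put $\Lambda=\lambda B^2$. The other entries of $S$ and $D$ come in pairs, with a convex form $X_c$ and a strongly convex form $X_s$. In each pair, $X_c=X_s^{1/2}\Lambda^{1/2}$ or $X_c=X_s^{1/3}\Lambda^{2/3}$. So $X_c$ lies between $X_s$ and $\Lambda$, which gives
$$X_c\le\Lambda+\min\{X_c,X_s\},\qquad\text{and}\qquad\min\{X_c,X_s\}=X_s\ \text{ whenever this minimum is below }\Lambda .\tag{12}$$

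If $U\ge\Lambda/2$, use Lemma 6(a). By (12) and $HB^2/T\le2I_{1/16}(T)+\Lambda$, the error is $\lesssim U+\Lambda\lesssim U$.

If $U<\Lambda/2$, then $T>\kappa$, since otherwise $I_{1/16}(T)\ge e^{-1/16}\Lambda$. By (12), the terms $S(MT)$ and $\iota D$ take their strongly convex forms. Use Lemma 6(b), together with $\Lambda e^{-T/(8\kappa)}\le16\,I_{1/16}(T)$. ∎

**Proof of the upper bound in Theorem 2.** Setting all but the first stepsize of each round to zero simulates $K=1$. By (11), thumb-twiddling therefore attains error $\lesssim I_{1/16}(R)+S(MR)$. There are four cases.

1. If $D\le S(MR)$, use (11).
2. If $D>S(MR)$ and $D\ge HB^2/R$, use thumb-twiddling.
3. If $S(MR)<D<HB^2/R$ and $\lambda R\le3H$, the last term of $E_{1/48}$ is $\gtrsim D$. Use (11).
4. Otherwise, $S(MR)<D<HB^2/R$ and $R>3\kappa$.

In the fourth case $D<\Lambda$, so $D$ and $S(MR)$ take their strongly convex forms by (12). Let $R'=\lfloor R/2\rfloor\ge R/3>\kappa$. Run the schedule of Lemma 6(b) for $R'$ rounds. This reaches a common point $x'$ with
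$$\lambda\,\mathbb E\|x'-x^*\|^2\lesssim\Lambda e^{-KR/(24\kappa)}+S(MR)+D .$$
Continue from $x'$ for $R'$ rounds of thumb-twiddling, using Lemma 6(b) with $K=1$. Use zero stepsizes in any remaining round. The error is
$$\lesssim\Lambda e^{-KR/(24\kappa)}+S(MR)+De^{-R/(24\kappa)}.$$
The first term is at most $48\,I_{1/48}(KR)$, so the error is $\lesssim E_{1/48}$. ∎

**Proof of Corollary 1.** Theorem 1 gives $\epsilon^*\gtrsim\min\{D,S(MR)\}$. For $\lambda=0$, Theorem 2 gives $\epsilon^*\lesssim\epsilon_{\rm MB}+\min\{D,S(MR)\}$. This proves the first claim.

For $H=B=\sigma=1$, divide $\min\{K^{-1/3}R^{-2/3},(KR)^{-1/2},(MR)^{-1/2}\}$ by $\max\{R^{-1},(MKR)^{-1/2}\}$. The result is the minimum of the four listed quantities together with $(R/K)^{1/2}$ and $M^{1/2}$. If $R\ge K$, these two extra quantities are at least $(R/K)^{1/3}$ and $(M^3K/R)^{1/6}$ respectively, so they can be dropped. If $R<K$, the minimum is below $1$ with or without them. ∎
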